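# Minimum Asymptotic Delay for Detecting Gaussian Deception Attacks with Open-Loop Physical Watermarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a networked control system with a stable linear quadratic Gaussian (LQG) controller. At an unknown time, its measurements are replaced by independent stationary Gaussian data. Naha, Teixeira, Ahlén and Dey detect this attack with an iid Gaussian watermark designed to maximize a Kullback–Leibler divergence (KLD). We find the minimum delay over all detectors and all open-loop watermarks, meaning watermarks generated independently of the measurements. Let $D$ be the KLD rate without watermarking, and let $a$ be the largest additional rate that the control budget can buy. As the average run length $\Gamma$ grows, the least supremum of the average detection delay (SADD) is asymptotic to
$$\frac{\log\Gamma}{a+\sqrt{a^2+D^2}}.$$
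This is below the KLD benchmark $\log\Gamma/(a+D)$ by a factor of up to two. It is attained by evenly spaced bursts with a random phase. Under a standard false alarm condition, no zero-mean Gaussian watermark with the same per-step budget beats the benchmark. We also characterize the attainable limiting delay distributions, and give the exact first-order tradeoff with the delay against an attacker who knows when the bursts occur.

## I. Introduction

A networked control system (NCS) depends on measurements that an adversary may be able to replace. While forged data go unnoticed, the plant runs without feedback, so the time to detection matters. Physical watermarking shortens this time by adding a private signal to the control input and checking that the measurements respond. The signal also increases the control cost. This paper determines the shortest delay that a given cost can buy when the watermark does not depend on the measurements.

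### A. Related Work

Physical watermarking was introduced in [2] and developed in [3], [4]. In [3], a relaxed KLD is maximized over stationary Gaussian watermarks, and the optimum concentrates on one frequency. We borrow this idea for our carrier signal.

Cumulative sum (CUSUM) detection with watermarking appears in [5] for scalar plants and in Naha et al. [1] for general plants. The latter work expresses the asymptotic SADD as $\log\Gamma$ divided by an expected KLD, and optimizes the covariance of an iid Gaussian watermark.

Intermittent watermarks have been used before. Fang et al. [6] optimize a periodic schedule for an approximate detection criterion against discontinuous replay attacks. Bernoulli–Gaussian watermarks are studied in [7]. The parsimonious policy of [8] switches the watermark according to the received data, which is outside the class studied here. To our knowledge, the minimum SADD over all open-loop watermarks was not known.

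We use Pollak's delay criterion [9], Lai's change of measure [10], and Shiryaev's averaging over the change time [11]. The benefit of evenly spaced inspections is classical, and it explains our case $D=0$. We also use the concavity of the waiting-time distribution in such problems; see [12, Proposition 2.1].

For $D>0$, evidence from the watermark combines with evidence that arrives for free. The closest combinatorial result we know is [13, Lemma 2.2], on monochromatic edges in two-coloured powers of paths. Its constant $\sqrt2-1$ corresponds to our case $a=D$, and it helped suggest the form of the optimum. Our proof is different.

### B. Motivations and Contributions

The formula in [1] concerns a fixed watermark law as $\Gamma\to\infty$. A designer who knows $\Gamma$ can instead vary the watermark power on the time scale $\log\Gamma$. The average KLD then no longer determines the delay. The following results hold to first order in $\log\Gamma$, for open-loop watermarks and the model of Section II.

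(i) We find the minimum SADD. The lower bound assumes neither stationarity nor Gaussianity of the watermark.

(ii) We find the exact tradeoff between the SADD and the delay when the attack time is chosen with knowledge of the watermark.

(iii) We give schemes that do not know the attack parameters and come arbitrarily close to a factor $5/4$ of the minimum, or better.

(iv) We characterize all attainable delay distributions by one integral inequality.

(v) We show that Gaussian watermarks are strictly suboptimal under the per-step budget and false alarm condition of Theorem 3.

### C. Paper Organization

Section II gives the model. Section III defines the criteria and the proposed scheme. Section IV states the results, Section V evaluates them on an example, and Section VI concludes. Proofs are in the appendices.

### D. Notations

Logarithms are natural, and $h=\log\Gamma$. A matrix is stable if its spectral radius is below one. We write $|\cdot|$ for a determinant or a Euclidean norm, and $\mathcal N(\cdot\,;\mu,\Sigma)$ for a Gaussian density. For output vectors, $\|y\|^2=y^T\Sigma^{-1}y$, where $\Sigma$ is the innovation covariance. Limits are taken as $\Gamma\to\infty$ with the plant, attack and budget fixed. We set $1/0=\infty$.

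## II. System and Attack Model

### A. System Model during Normal Operations

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k\in\mathbb R^m,$$
with independent white Gaussian noises of covariances $Q\ge0$ and $R>0$. The steady-state Kalman filter has prediction error covariance $P$, gain $K$ and innovation covariance $\Sigma=CPC^T+R$. The LQG problem with weights $W_x,W_u>0$ has Riccati solution $S$ and gain $L$, and $A_L=A+BL$ is stable.

Let $\bar y_k$ be the received measurement, $\hat x_k$ the predicted state, and $\gamma_k=\bar y_k-C\hat x_k$ the innovation. With watermark $e_k$, the input is $u_k=L(\hat x_k+K\gamma_k)+e_k$. Hence
$$\hat x_{k+1}=A_L\hat x_k+A_LK\gamma_k+Be_k=\Phi\hat x_k+A_LK\bar y_k+Be_k,\tag{1}$$
where $\Phi=A_L(I-KC)$. We assume that $\Phi$ is stable, which is the stability assumption of [1, Lemma 1]. We take $\hat x_1=0$ and $x_1\sim\mathcal N(0,P)$. Without an attack, the $\gamma_k$ are iid $\mathcal N(0,\Sigma)$ and independent of the watermark.

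### B. Attack Strategy and Changes in System Model

Let $\nu\ge0$ be the unknown deterministic time of the last genuine sample. For $k>\nu$ we have $\bar y_k=z_k$, where $z$ is the stationary process
$$\xi_{k+1}=A_a\xi_k+B_a\eta_k,\qquad z_k=C_a\xi_k+\eta_k.\tag{2}$$
The $\eta_k$ are iid $\mathcal N(0,Q_a)$ with $Q_a>0$, and are independent of everything else. Both $A_a$ and $A_a-B_aC_a$ are stable. The autoregressive attack of [1] is the case $C_a=I$, $B_a=A_a$. The defender knows (2), except in Corollary 1. We write $P_\nu$ for the law under attack and $P_\infty$ for the law without one.

Let $\chi$ be the stationary solution of $\chi_{k+1}=\Phi\chi_k+A_LKz_k$. Put $\zeta_k=z_k-C\chi_k$, and denote its covariance by $\Sigma_\zeta$. By (1), for $k>\nu$,
$$\gamma_k=\zeta_k-s_k-\rho_k,\tag{3}$$
where
$$s_k=\sum_{j=\nu+1}^{k-1}C\Phi^{k-1-j}Be_j,\qquad \rho_k=C\Phi^{k-\nu-1}(\hat x_{\nu+1}-\chi_{\nu+1}).$$
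The KLD rate without watermarking is
$$D=\tfrac12\left\{\operatorname{tr}(\Sigma^{-1}\Sigma_\zeta)-m-\log\frac{|Q_a|}{|\Sigma|}\right\}\ge0.$$
An attacker who simulates the unwatermarked loop uses $(A_a,B_a,C_a,Q_a)=(A_L,A_LK,C,\Sigma)$ and has $D=0$.

## III. Physical Watermarking and Delay in Detection

### A. Physical Watermarking

A *scheme* consists of a watermark and an alarm time.

- The watermark $e=(e_k)_{k\ge1}$ is any random sequence independent of $x_1,w,v,z$.
- The alarm time $T\ge1$ is any stopping time, possibly randomized, for $\mathcal F_k=\sigma(e,\bar y_1,\dots,\bar y_k)$.

The excess control cost at time $k$ is $c_k=e_k^THe_k$, where $H=B^TSB+W_u$. We charge it per unit of attack-free operating time:
$$\Delta LQG=\liminf_{n\to\infty}\frac{E_\infty\sum_{k=1}^{T\wedge n}c_k}{E_\infty[T\wedge n]}.$$
For the iid schemes of [1], Wald's identity reduces this to the expression $\operatorname{tr}(H\Sigma_e)$ used there.

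Fix a budget $J>0$. Define
$$G(\omega)=\Sigma^{-1/2}C(e^{\mathrm i\omega}I-\Phi)^{-1}BH^{-1/2},\qquad \kappa=\tfrac12\max_\omega\sigma_{\max}^2(G(\omega)),\qquad a=\kappa J.$$
We assume $G\not\equiv0$, so $a>0$. Parseval's identity gives
$$\tfrac12\sum_{k=\nu+1}^{\nu+n}\|s_k\|^2\le W_\nu(n):=\kappa\sum_{k=\nu+1}^{\nu+n}c_k.\tag{4}$$
The best iid watermark has expected KLD $D+\kappa_0J$, where
$$\kappa_0=\tfrac12\lambda_{\max}\left(\frac1{2\pi}\int_{-\pi}^{\pi}G^*G\,d\omega\right)\le\kappa.$$

### B. Detection Delay

A scheme is *admissible* if $E_\infty T\ge\Gamma$ and $\Delta LQG\le J$. We consider two delays:
$$SADD=\sup_\nu E_\nu[T-\nu\mid T>\nu],\qquad IADD=\sup_\nu\operatorname*{ess\,sup}E_\nu[T-\nu\mid e,\,T>\nu].$$
The first is the criterion of [1]. The second, the *informed* delay, allows the attack time to be selected after seeing the entire watermark. In both cases the forged data follow (2).

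### C. Burst Watermark and CUSUM Test

A *feasible pair* $(\ell,\tau)$ consists of a number $\ell>0$ and a random variable $\tau$ such that
$$0\le\tau\le\ell,\qquad D\tau\le1,\qquad E[1-D\tau]\le a\ell.\tag{5}$$
Its *ideal delay* is
$$Y=\min\{\max(U,\tau),\,1/D\},$$
where $U$ is uniform on $[0,\ell]$ and independent of $\tau$.

To interpret this, measure time and evidence in units of $h$. Bursts are $\ell$ apart, and a burst supplies evidence $1-D\tau$. The detector needs one unit. It has this much once the next burst has arrived, after time $U$, and time $\tau$ has elapsed.

**Watermark.** Suppose that $\tau$ is uniform on a finite list $\tau_1,\dots,\tau_r$. Put $d_i=1-D\tau_i$, fix $\varepsilon>0$, and let $\ell'=(1+2\varepsilon)\ell$. Let $f$ have period $r\ell'$, with
$$f(x)=\frac{(1+\varepsilon)d_i}{\varepsilon\ell}\quad\text{on }[(i-1)\ell',\,(i-1)\ell'+\varepsilon\ell),\qquad i=1,\dots,r,$$
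and $f=0$ on the rest of the period.

The profile is read by a slightly irregular clock. Let $N=\lceil r\ell'h\rceil$. Let $\phi_k$ be a random walk modulo $N^2$, with uniform $\phi_0$ and iid steps uniform on $\{N,N+1\}$. Put $X_k=r\ell'\phi_k/N^2$.

Choose $\omega\in[0,\pi]$ attaining $\kappa$, with a corresponding unit right singular vector $v_*$ of $G(\omega)$. The watermark is
$$e_k=\beta\sqrt{f(X_k)/\kappa}\;H^{-1/2}\operatorname{Re}\big(v_*e^{\mathrm i(\omega k+\psi)}\big).\tag{6}$$
If $0<\omega<\pi$, take $\beta=\sqrt2$ and $\psi$ uniform on $[0,2\pi)$. Otherwise take $\beta=1$, $v_*$ real and $\psi$ uniform on $\{0,\pi\}$. The phase $\psi$ is independent of the clock. This watermark is stationary, and its amplitude is bounded independently of $\Gamma$.

**Test.** Let $\hat\xi_1=0$ and $\hat\xi_{k+1}=(A_a-B_aC_a)\hat\xi_k+B_a\bar y_k$. With $g_0=0$ and $\bar h=h+\log(2h)$, define
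$$\lambda_k=\log\frac{\mathcal N(\bar y_k;C_a\hat\xi_k,Q_a)}{\mathcal N(\gamma_k;0,\Sigma)},\qquad g_k=\max\{0,\,g_{k-1}+\lambda_k-1/h\},\qquad T=\min\{k:g_k\ge\bar h\}.\tag{7}$$
For an autoregressive attack, this is the CUSUM test of [1, Theorem 1] with a small negative drift and a slightly higher threshold.

## IV. Main Results

All statements assume the model of Section II and the open-loop schemes of Section III-A.

### A. Minimum Detection Delay

Write $I^*=a+\sqrt{a^2+D^2}$.

**Theorem 1.**

(i) *The infimum of $SADD$ over admissible schemes is $(1+o(1))\,h/I^*$.*

(ii) *Every family of admissible schemes has $\liminf IADD/h\ge1/(a+D)$.*

(iii) *Let $1/(a+D)\le\ell\le1/\sqrt{a^2+D^2}$. Put $\tau_\ell=(1-a\ell)/D$, or $\tau_\ell=0$ if $D=0$. Among admissible families with $\limsup IADD/h\le\ell$, the least value of $\liminf SADD/h$ is*
$$\mu(\ell)=\frac{\ell^2+\tau_\ell^2}{2\ell}.$$

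*Proof.* See Appendix E.

**Remark 1.** The ratio $I^*/(a+D)$ lies in $(1,2]$ and equals two exactly when $D=0$. The asymptotic delay of the best iid design in [1] can be divided by $I^*/(D+\kappa_0J)$, and by no more.

**Remark 2.** The optimal bursts are $h/\sqrt{a^2+D^2}$ samples apart. Their informed delay is asymptotically at most $\sqrt2$ times its minimum. When $D=0$, they minimize both delays at once.

**Corollary 1.** *For every $\delta>0$, there are schemes, admissible for large $\Gamma$ and independent of the attack parameters, such that for every fixed attack (2),*
$$\limsup\frac{SADD}{h}\le\min\left\{\frac5{4I^*},\frac1{2a}\right\}+\delta.$$

*Proof.* See Appendix F.

**Remark 3.** The class (2) contains an attack with $D=0$. Hence $1/(2a)$ is the infimum of the delay coefficients that can be guaranteed against each attack in the class.

### B. Attainable Delay Distributions

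For the distribution function $F$ of a random variable in $[0,\infty]$, define
$$\mathcal I(F)=\int_0^1\sup\left\{\frac{F(t)}t:\ t>0,\ Dt<u\right\}du.$$

**Theorem 2.** *The following are equivalent.*

(a) *Some admissible family satisfies, for every $t>0$,*
$$\liminf_{\Gamma\to\infty}\ \inf_\nu P_\nu(T-\nu\le th\mid T>\nu)\ge F(t-).$$

(b) $\mathcal I(F)\le a$.

(c) *Some feasible pair has $P(Y\le t)\ge F(t)$ for every $t>0$.*

*Proof.* See Appendix D.

**Remark 4.** Thus $\mathcal I(F)/\kappa$ is the control cost of the delay distribution $F$. Evenly spaced bursts, possibly of unequal sizes, attain every distribution that any open-loop watermark attains.

Both theorems rest on three lemmas. The first limits how many windows of different lengths can receive prescribed amounts of energy.

**Lemma 1.** *Let $\alpha_k\ge0$, $k\in\mathbb Z$, have finite support, and put $V_\nu(n)=\sum_{k=\nu+1}^{\nu+n}\alpha_k$. For integers $1\le n_1\le\dots\le n_q$ and reals $d_1>\dots>d_q>d_{q+1}=0$,*
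$$\sum_{j=1}^q\frac{d_j-d_{j+1}}{n_j}\,\#\{\nu\in\mathbb Z:V_\nu(n_j)\ge d_j\}\le\sum_k\alpha_k.$$

*Proof.* See Appendix A.

**Lemma 2.** *For any admissible sequence with $\Gamma\to\infty$, there is a random variable $\Theta\in[0,\infty]$ whose distribution function $F_*$ satisfies $\mathcal I(F_*)\le a$, and a subsequence along which*
$$\liminf SADD/h\ge E\Theta,\qquad \liminf IADD/h\ge\operatorname{ess\,sup}\Theta,$$
$$\limsup\ \inf_\nu P_\nu(T-\nu\le th\mid T>\nu)\le F_*(t)\quad\text{for all }t>0.$$

*Proof.* See Appendix B.

**Lemma 3.** *Let $(\ell,\tau)$ be feasible and $\delta>0$. For all large $\Gamma$, some scheme of the form (6)–(7) is admissible and satisfies*
$$SADD\le(EY+\delta)h,\qquad IADD\le(\ell+\delta)h,$$
$$P_\nu\big(T-\nu>(t+\delta)h\mid T>\nu\big)\le P(Y>t)+\delta\quad\text{for all }\nu,t\ge0.$$
*It also satisfies $P_\infty(T=k\mid T\ge k)\le1/\Gamma$ for all $k$.*

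*Proof.* See Appendix C.

### C. Gaussian Watermarks

**Theorem 3.** *Let $e$ be a zero-mean Gaussian process, whose covariance may depend on $\Gamma$, with $Ec_k\le J$ for all $k$. If $P_\infty(T\le n)\le n/\Gamma$ for all $n$, then*
$$\liminf SADD/h\ge\frac1{a+D}.$$

*Proof.* See Appendix G.

**Remark 5.** The CUSUM tests of [1] and the schemes of Lemma 3 all satisfy this false alarm condition. The improvement from $a+D$ to $I^*$ therefore cannot be obtained by shaping the spectrum of a Gaussian watermark.

## V. Numerical Results

Consider the scalar plant with $A=B=C=Q=W_x=1$ and $R=W_u=20$. Then $P=S=5$, $\Sigma=H=25$, $A_L=0.8$ and $\Phi=0.64$. These values give $\kappa_0=1/738$ and $\kappa=1/162$.

The table gives the coefficient of $\log\Gamma$ in the SADD for $J=9$. Its entries evaluate the limiting formulas and are not finite-$\Gamma$ simulations.

| Attack | $D$ | iid design [1] | Gaussian lower bound | Open-loop minimum |
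|---|---|---|---|---|
| Simulated loop | 0 | 82 | 18 | 9 |
| White, $Q_a=25$ | 0.0217 | 29.52 | 12.95 | 8.68 |
| Autoregressive, $A_a=0.8$, $Q_a=14.76$ | 0.2635 | 3.63 | 3.13 | 3.08 |

The gain is largest for the stealthiest attack. For a general scalar plant with $D=0$, the gain over the iid design is $2(1+|\Phi|)/(1-|\Phi|)$.

## VI. Conclusion

For a stable LQG controller and the Gaussian attacks (2), the first-order minimum SADD of open-loop watermarking is $\log\Gamma/(a+\sqrt{a^2+D^2})$. Maximizing the KLD selects the right frequency and input direction, but the optimum also requires concentrating the power in bursts. The lower bound does not cover watermarks that adapt to the measurements. Second-order terms and prescribed amplitude limits are not treated here.

## Appendix A. Proof of Lemma 1

Define $M(n,d)=n^{-1}\sum_\nu\min\{V_\nu(n),d\}$. We first show that $M$ is nonincreasing in $n$. This is trivial for $d=0$.

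For $d>0$, draw $u$ uniformly from $[0,d)$. Mark the index $k$ if the interval $(\sum_{j<k}\alpha_j,\sum_{j\le k}\alpha_j]$ meets $u+d\mathbb Z$. The window $\{\nu+1,\dots,\nu+n\}$ contains a mark with probability $\min\{V_\nu(n),d\}/d$.

Let $\operatorname{gap}(k)$ be the distance from a mark $k$ to the previous mark, or $\infty$ for the first mark. Exactly $\min\{n,\operatorname{gap}(k)\}$ windows of length $n$ have $k$ as their first mark. Therefore
$$M(n,d)=d\,E\sum_{k\text{ marked}}\min\{1,\operatorname{gap}(k)/n\},$$
which is nonincreasing in $n$.

For every $V\ge0$,
$$(d_j-d_{j+1})\mathbf 1\{V\ge d_j\}\le\min(V,d_j)-\min(V,d_{j+1}).$$
With $n_{q+1}=n_q$, the $j$th term in the lemma is therefore at most
$$M(n_j,d_j)-M(n_j,d_{j+1})\le M(n_j,d_j)-M(n_{j+1},d_{j+1}).$$
The sum telescopes to $M(n_1,d_1)\le\sum_k\alpha_k$. ∎

## Appendix B. Proof of Lemma 2

**Step 1: Averaging over the attack time.** Truncating $T$ cannot increase any of the delays. After truncating at a suitable large time, we may assume that
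$$\Gamma/2\le E_\infty T<\infty,\qquad E_\infty\sum_{k\le T}c_k\le(J+1/h)E_\infty T.\tag{8}$$
Define two probability measures on pairs consisting of an attack time and a sample path:
$$\bar P(\nu,\cdot)=\frac{P_\nu(\cdot\cap\{T>\nu\})}{E_\infty T},\qquad \bar P_\infty(\nu,\cdot)=\frac{P_\infty(\cdot\cap\{T>\nu\})}{E_\infty T}.$$
They agree on events determined by $\nu$ and $\mathcal F_\nu$. Moreover,
$$\bar E[T-\nu]\le SADD,\qquad \bar P_\infty(T-\nu\le n)\le2n/\Gamma.\tag{9}$$

By (1) and the stability of $A_L$, the sum $\sum_{k\le T}|\hat x_k|^2$ is at most a constant times $\sum_{k\le T}(|\gamma_k|^2+c_k)$. Wald's identity and (8) give $\bar E|\hat x_{\nu+1}|^2=O(1)$.

**Step 2: The alarm must wait for evidence.** Let $h'=h-2h^{3/4}$ and
$$\theta=\inf\{n\ge1:Dn+W_\nu(n)\ge h'\}.$$
This is a function of $(\nu,e)$. We claim that, for each fixed $t$,
$$\max_{n\le th}\bar P(T-\nu\le n<\theta)\to0.\tag{10}$$

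Let $\Lambda_n$ be the log-likelihood ratio of $P_\nu$ to $P_\infty$ on $\mathcal F_{\nu+n}$. The covariance of $n$ consecutive forged samples has determinant at least $|Q_a|^n$, since each $\eta_k$ is independent of the past. Thus
$$\Lambda_n\le\tfrac12\sum_{k=\nu+1}^{\nu+n}\|\gamma_k\|^2-\tfrac12Z_n-\tfrac n2\log\frac{|Q_a|}{|\Sigma|},$$
where $Z_n$ is chi-square with $nm$ degrees of freedom under $\bar P$.

Substitute (3). Under $\bar P$, the shifted process $(z_{\nu+j})_j$ is stationary and independent of $\nu$, $e$ and the genuine data. On $\{\theta>n\}$, the following estimates hold uniformly in $n\le th$.

- The quantities $\sum\|\zeta_k\|^2$ and $Z_n$ are within $O_P(\sqrt h)$ of their means, because their variances are $O(n)$.
- By (4), $\sum\|s_k\|^2\le2h$. Given $(\nu,e)$, the term $\sum\zeta_k^T\Sigma^{-1}s_k$ is therefore centred Gaussian with variance $O(h)$.
- By Step 1, $\sum\|\rho_k\|^2=O_P(1)$. The cross terms containing $\rho$ are $O_P(\sqrt h)$ by Cauchy–Schwarz.

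Hence $\Lambda_n\le Dn+W_\nu(n)+O_P(\sqrt h)\le h'+O_P(\sqrt h)$ on $\{\theta>n\}$. It follows that $\bar P(\theta>n,\ \Lambda_n>h-h^{3/4})\to0$. A change of measure and (9) give
$$\bar P(T-\nu\le n,\ \Lambda_n\le h-h^{3/4})\le2n\,e^{-h^{3/4}}\to0.$$
This proves (10).

**Step 3: The delay bounds.** Pass to a subsequence along which $\theta/h$ converges in law on $[0,\infty]$, and call the limit $\Theta$. By (10),
$$\liminf\bar P(T-\nu>th)\ge P(\Theta>t).$$
Since $\bar P$ is a mixture of the laws $P_\nu(\cdot\mid T>\nu)$, this gives the last inequality of the lemma. Integrating over $t$, Fatou's lemma and (9) give the SADD bound.

Because $\theta$ depends only on $(\nu,e)$,
$$IADD\cdot\bar P(\theta>th)\ge\bar E[(T-\nu)\mathbf 1\{\theta>th\}]\ge th\big(\bar P(\theta>th)-o(1)\big).$$
Thus $\liminf IADD/h\ge t$ whenever $P(\Theta>t)>0$.

**Step 4: The budget.** Fix $r\ge2$ and $0<t_1\le\dots\le t_{r-1}$ with $Dt_j<j/r$. Apply Lemma 1 on each attack-free path, with
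$$\alpha_k=\kappa c_k\mathbf 1\{1\le k\le T\},\qquad n_j=\lfloor t_jh\rfloor,\qquad d_j=(1-j/r)h.$$
For all but at most $n_j$ indices $0\le\nu<T$, we have $V_\nu(n_j)=W_\nu(n_j)$. Taking expectations and using (8) gives
$$\sum_{j<r}\frac h{rn_j}\Big(\bar P\big(W_\nu(n_j)\ge d_j\big)-\frac{2n_j}\Gamma\Big)\le a+\frac\kappa h.$$
For large $h$, the event $\theta\le n_j$ implies $W_\nu(n_j)\ge h'-Dn_j\ge d_j$. In the limit,
$$\frac1r\sum_{j<r}\frac{F_*(t_j-)}{t_j}\le a.\tag{11}$$

The ordering of the $t_j$ can be dropped. Given unordered values with $Dt_j<j/r$, replace $t_j$ by the smallest maximizer of $F_*(t-)/t$ over $\{t_i:Dt_i<j/r\}$. The new values are nondecreasing, and the sum in (11) does not decrease.

We may therefore take the supremum over each $t_j$ separately. Each range is an open interval, so $F_*(t-)$ may be replaced by $F_*(t)$. The integrand of $\mathcal I(F_*)$ is nondecreasing, so (11) bounds its integral over $(0,1-1/r)$ by $a$. Let $r\to\infty$. ∎

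## Appendix C. Proof of Lemma 3

We may assume that $\tau$ is uniform on a finite list. Indeed, rounding $\tau$ down to $r$ equally likely quantiles raises $E[1-D\tau]$ by at most $1/r$. Increasing $\ell$ by $1/(ar)$ restores feasibility, and increases $Y$ by at most $1/(ar)$ under the natural coupling.

Use (6)–(7). All constants below may depend on the pair and on $\varepsilon$. They do not depend on $\Gamma$, $\nu$ or the realization of $e$.

**Step 1: False alarms.** Condition on $e$, and put $q_k=P_\infty(T\ge k\mid e)$. We prove by induction that
$$P_\infty(T=k\mid e)\le q_k/\Gamma.\tag{12}$$
If $T=k$, then $\sum_{i=j}^k\lambda_i\ge\bar h+(k-j+1)/h$ for some $j\le k$. The exponential of this sum has mean one given $\mathcal F_{j-1}$. For large $\Gamma$, the induction hypothesis gives
$$q_j\le(1-1/\Gamma)^{-(k-j)}q_k\le e^{(k-j)/(2h)}q_k.$$
Markov's inequality now yields
$$P_\infty(T=k\mid e)\le\sum_{j\le k}q_je^{-\bar h-(k-j+1)/h}\le q_ke^{-\bar h}\sum_{i\ge1}e^{-i/(2h)}\le q_k/\Gamma.$$
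This proves (12), and hence $E_\infty T\ge\Gamma$. It also shows that, for any random variable $Z\ge0$ and any $j\le\nu$,
$$E_\infty[Z\mid T>\nu]\le(1-1/\Gamma)^{-(\nu-j)}E_\infty[Z\mid T>j],\tag{13}$$
with or without further conditioning on $e$.

**Step 2: Cost and effect of a burst.** The position $X_k$ advances by $(1+O(1/h))/h$ at every step. A burst therefore lasts $\varepsilon\ell h+O(1)$ steps, and consecutive bursts start $\ell'h+O(1)$ steps apart. Summing the squared sinusoid in (6), burst $i$ costs $(1+\varepsilon)d_ih/\kappa+O(1)$. By (5), on every path,
$$\sum_{k\le n}c_k\le\Big(\frac{1+\varepsilon}{1+2\varepsilon}J+O(1/h)\Big)n+O(h).$$
Since $E_\infty T\ge\Gamma$, the scheme is admissible for large $\Gamma$.

During a burst that starts after $\nu$, the signal $s_k$ is the steady-state sinusoidal response plus a geometrically decaying transient of bounded size. Since $|G(\omega)v_*|^2=2\kappa$, a complete burst contributes $(1+\varepsilon)d_ih+O(1)$ to $\frac12\sum\|s_k\|^2$.

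**Step 3: Delay given the watermark.** For $j\le\nu$, inequality (13) gives
$$E_\infty[|\gamma_j|^8\mid e,T>\nu]\le(1-1/\Gamma)^{-(\nu-j+1)}E_\infty|\gamma_1|^8.$$
Before the attack, $(\hat x,\hat\xi)$ is the state of a stable linear system driven by $\gamma$ and the bounded signal $e$. By Minkowski's inequality, its eighth moment at time $\nu+1$, given $e$ and $T>\nu$, is $O(1)$.

After the attack, (3) holds, and
$$\bar y_k-C_a\hat\xi_k=\eta_k+C_a(A_a-B_aC_a)^{k-\nu-1}(\xi_{\nu+1}-\hat\xi_{\nu+1}).$$
Expanding the squares in (7) gives
$$\sum_{k=\nu+1}^{\nu+n}\lambda_k=I_n+\Delta_n,\qquad I_n=Dn+\tfrac12\sum_{k=\nu+1}^{\nu+n}\|s_k\|^2,$$
where
$$E_\nu[\Delta_n^4\mid e,T>\nu]=O(n^2).\tag{14}$$
To verify (14), first take the terms of $\Delta_n$ that contain no transient. They form a centred Gaussian polynomial of degree at most two with variance $O(n)$, whose fourth moment is $O(n^2)$. The remaining terms have a sum bounded in $L^4$, by geometric decay, Hölder's inequality and the eighth-moment bound.

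Let $U'\in(0,\ell']$ be the distance from $X_\nu$ to the next burst start strictly ahead, and let $i$ be that burst's index. Put
$$t_\nu=\min\big\{\max(U'+\varepsilon\ell,\,(1+\varepsilon)\tau_i),\ (1+\varepsilon)/D\big\}.$$
By Step 2, there is an integer $n_\nu=ht_\nu+O(1)$ such that $I_n\ge(1+\varepsilon)h-O(1)$ for $n\ge n_\nu$. Also, $I_n\ge b_0n-O(h)$ for all $n$ and some $b_0>0$. This is immediate if $D>0$, and follows from $d_i=1$ if $D=0$.

Use the first bound for $n$ up to a large multiple of $h$, and the second beyond it. For some $b_1>0$ and all large $h$,
$$I_n-n/h-\bar h\ge b_1n\qquad(n\ge n_\nu).\tag{15}$$
For such $n$, the event $T>\nu+n$ forces $\Delta_n<-b_1n$. By (14),
$$P_\nu(T-\nu>n\mid e,T>\nu)=O(n^{-2})\qquad(n\ge n_\nu).\tag{16}$$
Summing over $n$ gives $E_\nu[T-\nu\mid e,T>\nu]\le ht_\nu+O(1)$. In particular, $IADD\le(1+3\varepsilon)\ell h+O(1)$.

**Step 4: Survival does not bias the clock.** The nontrivial eigenvalues of the clock walk have modulus at most $\cos(\pi/N^2)$. By Fourier inversion, each $N^5$-step transition probability is at most
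$$N^{-2}+\cos^{N^5}(\pi/N^2)=(1+o(1))N^{-2}.$$
Under $P_\infty$, the event $\{T>j\}$ is independent of the clock steps after time $j$. Apply (13) with $j=\max(0,\nu-N^5)$, noting that $\phi_\nu$ is exactly uniform given $T>0$. Since $N^5/\Gamma\to0$,
$$P_\infty(\phi_\nu=x\mid T>\nu)\le(1+o(1))N^{-2},$$
uniformly in $x$ and $\nu$.

Thus, given survival, $\phi_\nu$ is within $o(1)$ of uniform in total variation. We can couple $(U'/(1+2\varepsilon),\tau_i)$ with $(U,\tau)$ so that, outside an event of probability $o(1)$,
$$t_\nu\le(1+2\varepsilon)Y+\varepsilon\ell+o(1).$$
The variable $t_\nu$ is bounded above and bounded away from zero. Combining the coupling with (16) and choosing $\varepsilon$ small proves the remaining claims. ∎

## Appendix D. Proof of Theorem 2

**(a) implies (b).** Lemma 2 gives $F(t-)\le F_*(t)$ for all $t>0$. Right continuity gives $F\le F_*$, so $\mathcal I(F)\le a$.

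**(b) implies (c).** If $D=0$, then $F(t)\le at$, and the pair $(1/a,0)$ works.

Let $D>0$. Replace $F$ by $1$ on $[1/D,\infty)$, which leaves $\mathcal I(F)$ unchanged. Define
$$p(t)=\sup_{0<s\le t}\frac{F(s)}s,\qquad \frac1\ell=\sup_{t>0}p(t).$$
The function $p$ is nondecreasing and right-continuous. It is bounded because $\mathcal I(F)<\infty$ and $F(s)/s\le1/s$. Since $F(1/D)=1$, we have $D\ell\le1$. The bound $F(s)/s\le1/s$ also shows that $p(t)=1/\ell$ for $t>\ell$.

Hence $P(\tau\le t)=\ell p(t)$, $t>0$, defines a random variable in $[0,\ell]$. The pair is feasible, because
$$E[1-D\tau]=D\int_0^{1/D}\ell p(t)\,dt=\ell\,\mathcal I(F)\le a\ell.$$
Its ideal delay is $Y=\max(U,\tau)$, and
$$P(Y\le t)=\min(t,\ell)\,p(t)\ge F(t).$$
In both cases, the constructed pair has $D\ell\le1$.

**(c) implies (a).** Apply Lemma 3, and let $\delta\to0$ sufficiently slowly as $\Gamma\to\infty$. ∎

## Appendix E. Proof of Theorem 1

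Take any admissible sequence, pass to the subsequence of Lemma 2, and apply the construction of Appendix D to $F_*$. This gives a feasible pair $(\ell_*,\tau_*)$ such that $\Theta$ is stochastically at least $\max(U,\tau_*)$, with $U$ uniform on $[0,\ell_*]$. Put $\bar\tau=E\tau_*$. Then
$$\operatorname{ess\,sup}\Theta\ge\ell_*,\qquad E\Theta\ge\frac{\ell_*^2+E\tau_*^2}{2\ell_*}\ge\frac{\ell_*^2+\bar\tau^2}{2\ell_*},\qquad a\ell_*+D\bar\tau\ge1.\tag{17}$$

The largest eigenvalue of $\begin{pmatrix}2a&D\\D&0\end{pmatrix}$ is $I^*$. Therefore
$$2\ell_*\le2a\ell_*^2+2D\ell_*\bar\tau\le I^*(\ell_*^2+\bar\tau^2).$$
With (17), this gives $E\Theta\ge1/I^*$, the lower bound in (i). Since $\bar\tau\le\ell_*$, (17) also gives $\ell_*\ge1/(a+D)$, which proves (ii).

For $D=0$, the lower bound in (iii) is that of (i). For $D>0$, the hypothesis of (iii) forces $\ell_*\le\ell$, so (17) gives $E\Theta\ge\mu(\ell_*)$. The function
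$$\mu(\ell)=\frac{(a^2+D^2)\ell-2a+1/\ell}{2D^2}$$
decreases on the stated interval. Hence $E\Theta\ge\mu(\ell)$. As the original sequence was arbitrary, all these bounds hold for the full lower limits.

Conversely, each $(\ell,\tau_\ell)$ in (iii) is feasible, with $D\ell\le1$ and $EY=\mu(\ell)$. Lemma 3, with $\delta\to0$ slowly, attains the bound in (iii). The choice $\ell=1/\sqrt{a^2+D^2}$ gives $\mu(\ell)=1/I^*$ and completes (i). ∎

## Appendix F. Proof of Corollary 1

Use the pair $(1/a,0)$. It is feasible for every $D$, and its watermark (6) does not depend on the attack. Here $Y=\min(U,1/D)$, so $EY\le1/(2a)$.

If $D\le a$, then $I^*EY\le(1+\sqrt2)/2<5/4$. If $D>a$, the identity $2aI^*=I^{*2}-D^2$ gives
$$I^*EY=I^*\left(\frac1D-\frac a{2D^2}\right)=\frac54-\left(\frac{I^*}{2D}-1\right)^2\le\frac54.$$

It remains to remove the attack parameters from the test. Enumerate all models (2) with rational parameters. Run (7) for the first $\lfloor h\rfloor$ models, with threshold $\bar h+\log h$, and stop at the first alarm. A union bound in Step 1 of Appendix C preserves (12). Steps 2 and 4 are unchanged.

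Fix the true attack. For any fixed model in the list, the post-attack prediction error is a stationary Gaussian process with geometrically decaying correlations, plus a transient. Thus (14) holds for that model's statistic, with $D$ replaced in $I_n$ by a constant $D'$. The watermark term in $I_n$ is unchanged.

The constant $D'$ is continuous in the model parameters and equals $D$ at the true parameters. Choose a rational model with $|D'-D|<b_1/4$. It is in the list for large $h$, and (15) holds for it with the raised threshold and with $b_1/2$ in place of $b_1$. Hence (16) holds, and
$$\limsup SADD/h\le(1+2\varepsilon)EY+\varepsilon/a\le EY+2\varepsilon/a.$$
Take $\varepsilon=a\delta/2$. ∎

## Appendix G. Proof of Theorem 3

Take $\nu=0$. Step 2 of Appendix B needs only a tight initial state and a false alarm bound as in (9). Both hold here, so (10) holds with $P_0$ in place of $\bar P$.

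We next prove an elementary case of Gaussian correlation:
$$E[c_k\mathbf 1\{\theta\ge k\}]\le J\,P(\theta\ge k).\tag{18}$$
The event $\{\theta\ge k\}$ equals $\{D(k-1)+\kappa\sum_{j<k}c_j<h'\}$. Write $e_1,\dots,e_k$ as linear functions of independent standard normal variables $Z_i$, rotated so that the quadratic form $\sum_{j<k}c_j$ is diagonal. The indicator of the event is then even in each $Z_i$ and nonincreasing in each $Z_i^2$.

The off-diagonal terms of $c_k$ contribute zero to (18), by sign symmetry. Its diagonal coefficients are nonnegative. By Chebyshev's association inequality, each $Z_i^2$ has nonpositive covariance with the indicator. This proves (18).

Fix $t>0$, and put $M=\lfloor th\rfloor$ and $\theta'=\theta\wedge M$. Summing (18) over $k\le M$ gives
$$(a+D)E\theta'\ge E[D\theta'+W_0(\theta')]\ge h'P(\theta\le M)\ge h'(1-E\theta'/M).$$
Hence $\liminf E\theta'/h\ge1/(a+D+1/t)$. Finally, (10) gives
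$$SADD\ge E_0T\ge\sum_{n=0}^{M-1}P_0(T>n)\ge E\theta'-o(h).$$
Let $t\to\infty$. ∎
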